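# Tests of Independence below the Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**—We test the independence of the components of a $d$-dimensional random vector, $d\ge2$, allowing randomized tests. The density is supported on $[0,1]^d$ and lies in a sufficiently large Hölder ball of smoothness $\beta$. Under the alternative it is separated in $L_2$ from the product of its marginals. Below the minimax rate the power tends to zero, but if the level $\alpha_n$ also tends to zero, a rejection may still be strong evidence. We ask at which separation the minimax ratio of power to level passes from one to infinity. For levels decreasing at most polynomially the answer is $(n\sqrt{\log(1/\alpha_n)})^{-2\beta/(4\beta+d)}$. If in addition $\alpha_n\le1/\log n$, adaptation to $\beta$ in a compact interval costs a factor $\log\log n$ in the sample size. For $\beta\ge d/(2d-2)$ we find the critical separation at every vanishing level, within a factor $\sqrt{\log n}$. For $\beta>1/2$ its smallest value over all levels has exact order $\max\{n^{-(2\beta+d)/(2\beta+2d)},n^{-2\beta/(2\beta+1)}\}$. The second term is due to the unknown marginals.

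**Keywords:** independence testing, minimax testing, vanishing level, rejection ratio, adaptation.

**Mathematics Subject Classification:** primary 62G10, 62G20; secondary 62C20.

## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be i.i.d. random vectors in $\mathbb R^d$, $d\ge2$, with a density $f$ of Hölder smoothness $\beta$. Write $f_1,\dots,f_d$ for its marginals and $f_0(x)=f_1(x_1)\cdots f_d(x_d)$. We test
$$H_0\colon f=f_0\qquad\text{against}\qquad H_1\colon\|f-f_0\|_2\ge\rho .$$
The minimax study of this problem goes back to Ingster [12] and Ermakov [8]. For fixed error probabilities the rate of testing is $n^{-2\beta/(4\beta+d)}$.

Yodé [21, 22] lets the level $\alpha_n$ tend to zero, at most polynomially. For $d>2$ and $\beta>d/4$ the rate given there is
$$\varphi_n=\big(n/\sqrt{\ell}\,\big)^{-\frac{2\beta}{4\beta+d}},\qquad \ell=\log(1/\alpha_n).$$
For unknown $\beta$, the sample size is divided in [22] by $t_n=(1+\ell^{-1}\log\log n)^{1/2}$, a version of the factor of Spokoiny [20]. The lower bounds of [21, 22] assert that, below these rates, the error of the second kind tends to one.

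When $\alpha_n\to0$, such a bound does not make testing useless. A test with level $n^{-1}$ and power $n^{-1/2}$ almost never rejects, yet each rejection multiplies the odds of dependence by $\sqrt n$. This suggests the following question. *How small must $\rho$ be before no test improves on rejecting with probability $\alpha_n$ without looking at the data?*

The answer differs from $\varphi_n$ in three ways.

- The critical separation *decreases* when the level decreases (Theorems 1 and 2).
- For $\beta>1/2$ it stops at a limit which is polynomially smaller than $n^{-1/2}$. For $1/2<\beta<d/(2d-2)$, ignorance of the marginals raises this limit by a power of $n$ (Theorem 3).
- For $n^{-\tau}\le\alpha_n\le1/\log n$, where $t_n$ is bounded, adaptation costs a factor $\log\log n$ (Theorem 4).

Later work on independence has produced optimal and adaptive kernel and permutation tests at a fixed level [1, 4, 16, 17]. Sharp dependence on small error probabilities was obtained by Diakonikolas *et al.* [7] for discrete distributions, and by Kim [15] for Gaussian sequences and uniformity testing, with the two errors prescribed separately. The matching rates in these papers keep the sum of the errors away from one, and so exclude the present regime.

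The ratio of power to level is the *rejection ratio* of Bayarri *et al.* [3]. The closest work is that of Chi [6], who relates its supremum to the positive false discovery rate. He shows that a $t$-test needs a sample size of order $1/r$, rather than $1/r^2$, to make the ratio large against an effect of size $r$, and he also treats $F$-tests. The same supremum governs postselected testing [18]. The rate in Theorem 1 can be guessed from the Gaussian form of the minimax power in white noise; see [13] and, for small error probabilities, Ermakov [9]. We know of no earlier minimax rates for this ratio over classes of smooth densities. No result of [21, 22] is used in our proofs.

We work under the following assumptions.

**Assumption 1.** *The density $f$ belongs to the class $\Sigma(\beta,L,Q)$ of [22], with any $\beta>0$. That is, $f$ vanishes outside $[0,1]^d$, $\|f\|_\infty\le Q$, and*
$$|f(x)-P_yf(x)|\le L\|x-y\|^\beta,\qquad x,y\in\mathbb R^d,$$
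*where $P_yf$ is the Taylor polynomial of order $\lfloor\beta\rfloor$ at $y$.*

Fix a $C^\infty$ density $g_1$ supported in $[0,1]$ and equal to $1$ on $I=[1/4,3/4]$. Put $g(x)=g_1(x_1)\cdots g_1(x_d)$.

**Assumption 2.** *The constants $L$ and $Q$ are fixed, and so large that $g\in\Sigma(\beta,L/2,Q/2)$ for every $\beta$ under consideration.*

Some condition of this kind is needed, since the class is empty for small $L$ or $Q$.

## 2. MINIMAX AND ADAPTIVE REJECTION RATIOS

### 2.1. Minimax Approach

Put
$$\Sigma_0(\beta)=\{f\in\Sigma(\beta,L,Q)\colon f=f_0\},\qquad \Phi_\beta(\rho)=\{f\in\Sigma(\beta,L,Q)\colon\|f-f_0\|_2\ge\rho\}.$$
A test is a $[0,1]$-valued statistic $\Delta$, read as a probability of rejection. It may use auxiliary randomness. It has level $\alpha$ if $\mathbb E_f\Delta\le\alpha$ for all $f\in\Sigma_0(\beta)$.

**Definition 1.** The minimax rejection ratio is
$$\mathcal R_n(\alpha,\rho)=\frac1\alpha\,\sup_{\Delta\text{ of level }\alpha}\ \inf_{f\in\Phi_\beta(\rho)}\mathbb E_f\Delta,$$
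where an infimum over the empty set equals one.

The minimax error of the second kind is thus $1-\alpha\mathcal R_n(\alpha,\rho)$. The test $\Delta\equiv\alpha$ shows that $\mathcal R_n\ge1$. The ratio is nondecreasing in $\rho$. It is nonincreasing in $\alpha$, because a test can be multiplied by any constant in $(0,1)$.

**Definition 2.** Let $\alpha_n\to0$. A sequence $r_n$ is the *critical separation* if $\mathcal R_n(\alpha_n,\rho_n)\to1$ whenever $\rho_n/r_n\to0$, and $\mathcal R_n(\alpha_n,\rho_n)\to\infty$ whenever $\rho_n/r_n\to\infty$.

To interpret the ratio, suppose that the alternative has prior probability $w$. If a test has rejection ratio $R$, then a rejection is false with probability at most $(1-w)/(1-w+wR)$; compare [6].

### 2.2. Adaptive Approach

Let $0<\beta_*<\beta^*<\infty$.

**Definition 3.** For a family of separations $\rho(\beta)$, the adaptive rejection ratio is
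$$\mathcal R_n^{\rm ad}(\alpha,\rho(\cdot))=\frac1\alpha\,\sup_\Delta\ \inf_{\beta\in[\beta_*,\beta^*]}\ \inf_{f\in\Phi_\beta(\rho(\beta))}\mathbb E_f\Delta .$$
The supremum is over the tests having level $\alpha$ for every $\beta\in[\beta_*,\beta^*]$.

## 3. MAIN RESULTS

Throughout, Assumptions 1 and 2 hold, $\alpha_n\to0$, and $\ell=\log(1/\alpha_n)$.

### 3.1. Known Smoothness

We begin with polynomial levels. Put
$$\psi_n=\big(n\sqrt\ell\,\big)^{-\frac{2\beta}{4\beta+d}} .$$

**Theorem 1.** *Let $\beta>0$ and $\alpha_n\ge n^{-\tau}$ for some $\tau>0$. Then $\psi_n$ is the critical separation. Moreover, there are $c,C>0$ such that, for large $n$ and all $\rho\in[\psi_n,\varphi_n]$,*
$$c\,(\rho/\psi_n)^{2+\frac d{2\beta}}-C\ \le\ \log\mathcal R_n(\alpha_n,\rho)\ \le\ C\,(\rho/\psi_n)^{2+\frac d{2\beta}}. \tag{1}$$

The rate for fixed errors is the geometric mean of $\psi_n$ and $\varphi_n$. Between these two separations, the order of $\log\mathcal R_n$ grows to $\ell$.

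For arbitrary levels put $\bar\ell=\min(\ell,n)$ and
$$r_n=\min\Big\{\big(n\sqrt{\bar\ell}\,\big)^{-\frac{2\beta}{4\beta+d}},\ \ (n\bar\ell)^{-\frac{\beta}{2\beta+d}},\ \ \bar\ell^{-\frac12}\big(\bar\ell/n^2\big)^{\frac{\beta}{4\beta+2d}},\ \ \bar\ell^{-\frac12}\,n^{-\frac{\beta}{2\beta+2d}}\Big\}. \tag{2}$$
Let $s_0=\max\{2\beta/(3\beta+d),\ \beta/(\beta+d)\}$.

**Theorem 2.** *Let $\beta>0$.*

— [Lower bound] *If $\rho_n/r_n\to0$, then $\mathcal R_n(\alpha_n,\rho_n)\to1$.*

— [Upper bound] *We have $\mathcal R_n(\alpha_n,\rho_n)\to\infty$ in each of the following cases:*

(a) *$\ell\le n^{s_0}$ and $\rho_n/r_n\to\infty$;*

(b) *$\beta\ge d/(2d-2)$ and $\rho_n/(r_n\sqrt{\log n})\to\infty$.*

**Remark 1.** Let $\ell=n^s$ with $0<s\le1$. The minimum in (2) is attained as follows.

| Term of (2) | $\beta\le d$ | $\beta\ge d$ |
|---|---|---|
| first | $s\le\frac{2\beta}{3\beta+d}$ | $s\le\frac d{2\beta}$ |
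| second | – | $\frac d{2\beta}\le s\le\frac\beta{\beta+d}$ |
| third | $\frac{2\beta}{3\beta+d}\le s\le\frac d{\beta+d}$ | – |
| fourth | $s\ge\frac d{\beta+d}$ | $s\ge\frac\beta{\beta+d}$ |

The first two terms come from the usual alternatives, with a bump of random sign in every cell. The last two come from alternatives with sparse holes, whose missing mass is spread thinly over the other cells. These are hard to detect because no observation is much more likely under them than under the null hypothesis.

The next result gives the limit that no choice of level can overcome. Put
$$r_n^*=\max\Big\{n^{-\frac{2\beta+d}{2\beta+2d}},\ n^{-\frac{2\beta}{2\beta+1}}\Big\}.$$

**Theorem 3.** *Let $\beta>1/2$.*

— [Lower bound] *If $\rho_n/r_n^*\to0$, then $\sup_{0<\alpha<1}\mathcal R_n(\alpha,\rho_n)\to1$.*

— [Upper bound] *If $\rho_n/r^*_n\to\infty$ and $\alpha_n\le n^{-n}$, then $\mathcal R_n(\alpha_n,\rho_n)\to\infty$.*

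**Remark 2.** The second term of $r_n^*$ is the larger one exactly when $\beta<d/(2d-2)$. With known marginals, the first term alone is attainable (Section 4.4). The conditions $d>2$, $\beta>d/4$ of [22] exclude the second term. For $d=2$ it is active when $d/4<\beta<1$.

**Remark 3.** Theorem 3 describes the evidence that a sample can contain. It is not a practical procedure, since rejections at such levels are extremely rare. We do not determine the logarithmic factor in Theorem 2(b). For $\beta<d/(2d-2)$ and $\ell>n^{s_0}$, our only matching result is Theorem 3.

### 3.2. Unknown Smoothness

Put
$$\ell_*=\log\log n,\qquad \tilde n=\frac{n\sqrt{\ell+\ell_*}}{\ell_*},\qquad \psi_n^*(\beta)=\tilde n^{-\frac{2\beta}{4\beta+d}} .$$

**Theorem 4.** *Let $\alpha_n\ge n^{-\tau}$ for some $\tau>0$. There are constants $C_*,C^*>0$ such that*

— [Lower bound] $\mathcal R_n^{\rm ad}(\alpha_n,C_*\psi_n^*)\to1$;

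— [Upper bound] $\mathcal R_n^{\rm ad}(\alpha_n,C^*\psi_n^*)\to\infty$.

**Remark 4.** One obtains $\psi_n^*$ from $\psi_n$ by dividing $n$ by $(\log\log n)/t_n$. The product of this penalty and the penalty $t_n$ of [22] is therefore $\log\log n$. Lowering the level removes one penalty and increases the other.

## 4. PROOFS OF THEOREMS

The letters $c,C$ denote positive constants that may change from line to line. They depend only on $d,L,Q,\tau$ and on $\beta$ or $[\beta_*,\beta^*]$. We take $n$ large. A *cell* is a cube of a regular grid, and a *slab* is the set of cells with a given index in a given coordinate.

### 4.1. Reduction and Approximation

Replace each coordinate of each observation, independently with probability $1/2$, by a uniform variable on $[0,1]$. (Mixing with the uniform law is used in identity testing by Goldreich [10].) The new density is $\tilde f=\mathcal Mf$, where
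$$\mathcal M=\prod_{j=1}^d\frac{{\rm Id}+\Pi_j}{2}$$
and $\Pi_j$ integrates out $x_j$. We have $2^{-d}\le\tilde f\le Q$. The marginals of $\tilde f$ take values in $[1/2,Q]$, and their product is $\tilde f_0=\mathcal Mf_0$.

The $\Pi_j$ are commuting orthogonal projections. Hence
$$u=\tilde f-\tilde f_0\quad\text{satisfies}\quad\sigma:=\|u\|_2\ge2^{-d}\|f-f_0\|_2 .$$
As in [2], we obtain one draw from $\tilde f_0$ from $d$ observations, by taking the $j$th coordinate of the $j$th observation.

Let $u_N$ be the function obtained by averaging $u$ over each of the $N^d$ cells of side $1/N$.

**Lemma 1.** *We have $\|u\|_\infty\le C\sigma^{2\beta/(2\beta+d)}$. Moreover, there is $C_0\ge1$ such that the following holds for $0<h\le1$ and $N\ge C_0/h$.*

(i) *If $\sigma\ge C_0h^\beta$, then $\|u_N\|_2\ge\sigma/2$.*

(ii) *If $M$ is a positive integer with $\sigma\ge C_0M^{-\beta}$, then*
$$\|u_N\|_2\ge\sigma/2\qquad\text{or}\qquad\big\|\min(|u_M|,h^\beta)\big\|_2\ge c\sigma .$$

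Part (i) is a form of Ingster's inequality for histograms; see [13].

*Proof.* Extend all functions periodically. Let $\mathcal K$ be a smooth, even, compactly supported product kernel that reproduces polynomials of degree $\lfloor\beta\rfloor$. Assumption 1 gives $\|f-\mathcal K_h*f\|_\infty\le Ch^\beta$. Integration gives the same bound for each marginal, and hence for $f_0$. The operator $\mathcal M$ commutes with convolutions and contracts the supremum norm. Therefore
$$w=u-\mathcal K_h*u\quad\text{satisfies}\quad\|w\|_\infty\le Ch^\beta .$$
It follows that $\|u\|_\infty\le Ch^{-d/2}\sigma+Ch^\beta$ for every $h\le1$. Since $\sigma\le C$, optimizing in $h$ gives the first claim.

We have $\|\nabla(\mathcal K_h*u)\|_2\le C\sigma/h$. The Poincaré inequality on each cell yields, for all $N$ and $h\le 1$,
$$\|u-u_N\|_2\le\|w\|_2+C\sigma/(Nh). \tag{3}$$
This proves (i). It also proves (ii) when $\|w\|_2\le\sigma/4$.

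Suppose that $\|w\|_2>\sigma/4$, and put $v=w-\mathcal K_h*w$. Then
$$\langle u,v\rangle=\|w\|_2^2\ge\sigma^2/16,\qquad\|v\|_2\le C\sigma,\qquad\|v\|_\infty\le Ch^\beta .$$
Apply (3) with $(M,C'/M)$ in place of $(N,h)$, taking first $C'$ and then $C_0$ large. (Since $\sigma\le C$, a large $C_0$ forces $M\ge C'$.) This makes $\|u-u_M\|_2/\sigma$ so small that $\langle u_M,v\rangle\ge\sigma^2/32$.

The set $\{|u_M|>C''h^\beta\}$ contributes at most $C\sigma^2/C''$ to this inner product, which is at most $\sigma^2/64$ for large $C''$. The Cauchy–Schwarz inequality on the complement gives
$$\int u_M^2\,\mathbf 1\{|u_M|\le C''h^\beta\}\ge c\sigma^2 ,$$
and (ii) follows. □

### 4.2. Study of the Sign Statistic

Split the sample into $m=\lfloor n/d\rfloor$ groups of size $d$. For group $i$, draw a fair sign $\varepsilon_i$. Use the group to produce a point from $\tilde f$ if $\varepsilon_i=1$, and from $\tilde f_0$ otherwise. Let $b_i$ be the cell of side $1/N$ containing this point, and put $D=N^d$. The pairs $(b_i,\varepsilon_i)$ are i.i.d., with
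$$q_b=\mathbb P(b_i=b)\le\frac{Q^d}D,\qquad\delta_b=\mathbb E\,\varepsilon_i\mathbf 1\{b_i=b\}=\frac12\int_bu,\qquad\sum_b\delta_b^2=\frac{\|u_N\|_2^2}{4D}.$$

Let $1\le\ell_0\le\min\{m,\log(1/\alpha)\}$ and $\ell_0D\le m^2$. With $\mathbb E_\xi$ denoting the average over independent fair signs $\xi_b$, define
$$a^2=\frac{\max(\sqrt{\ell_0D},\ell_0)}{2Q^dm}\le\frac12,\qquad\mathcal E=\mathbb E_\xi\prod_{i=1}^m(1+a\xi_{b_i}\varepsilon_i),\qquad\Delta_N=\min(1,\alpha\mathcal E).$$

**Proposition 1.** *The test $\Delta_N$ has level $\alpha$. With $\lambda=\min\{m^2a^2\sum_b\delta_b^2,\ \ell_0/4\}$, we have*
$$\mathbb E_f\Delta_N\ge\alpha\lambda/4 .$$
*If also $\lambda\ge25$ and $\ell_0\max_b\delta_b^2\le\sum_b\delta_b^2$, then $\mathbb E_f\Delta_N\ge\alpha\,3^{\lfloor\lambda/25\rfloor}$.*

*Proof.* With $Z=\sum_b\xi_b\delta_b$,
$$\mathbb E\mathcal E=\mathbb E_\xi(1+aZ)^m=1+\sum_{j\ge1}\binom m{2j}a^{2j}\,\mathbb E_\xi Z^{2j}. \tag{4}$$
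This equals one under $H_0$, which proves the claim on the level.

Let $n_b$ be the number of points in cell $b$, and $S_b$ the sum of their signs. Then
$$\mathcal E=\prod_b(1-a^2)^{n_b/2}\cosh(S_b\operatorname{artanh}a),$$
which increases with each $|S_b|$. Given $(b_i)$, the $S_b$ are independent. The law of $|S_b|$ has density proportional to $s\mapsto\cosh(s\operatorname{artanh}(\delta_b/q_b))$ with respect to its null law. This family has monotone likelihood ratio in $|\delta_b|$. Multiplying all $\delta_b$ by a common factor in $(0,1)$, with the $q_b$ fixed, can therefore only lower the power. So we may assume that $m^2a^2\sum_b\delta_b^2=\lambda\le\ell_0/4$.

Using $1+x\le e^x$, we get
$$\mathbb E\mathcal E^2=\mathbb E_{\xi,\xi'}\Big(1+\sum_b\big[a^2q_b\xi_b\xi_b'+a\delta_b(\xi_b+\xi'_b)\big]\Big)^m\le\prod_b\cosh(ma^2q_b)\cosh(2ma\delta_b).$$
Since $\log\cosh x\le\min(|x|,x^2/2)$, the choice of $a$ bounds the right side by $e^{\ell_0/2+2\lambda}\le1/\alpha$. The inequality $\min(1,x)\ge x-x^2$ now gives
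$$\mathbb E\Delta_N\ge\alpha(\mathbb E\mathcal E-1).$$
The term $j=1$ of (4) is at least $\lambda/4$, which proves the first bound.

Under the additional conditions, each number $m^2a^2\delta_b^2$ is at most one. We can thus form $j=\lfloor\lambda/25\rfloor$ disjoint groups of cells whose sums $v_1,\dots,v_j$ of the $\delta_b^2$ satisfy $24\le m^2a^2v_i\le25$. Expand $Z^{2j}$ in the group sums and the remainder. All terms have nonnegative expectation, so $\mathbb E_\xi Z^{2j}\ge(2j)!\,2^{-j}\prod_iv_i$. As $2j\le m/2$, the $j$th term of (4) is at least $\prod_i(m^2a^2v_i/8)\ge3^j$. □

Suppose that $N\asymp1/h$ and $\|u_N\|_2\ge\sigma/2$. Then
$$m^2a^2\sum_b\delta_b^2\ge c\,\sigma^2\,n\max\big(\sqrt{\ell_0h^d},\ \ell_0h^d\big). \tag{5}$$
If also $\sigma\ge h^\beta$, the first claim of Lemma 1 gives
$$\frac{\max_b\delta_b^2}{\sum_b\delta_b^2}\le\frac{4\|u\|_\infty^2}{D\sigma^2}\le Ch^{d^2/(2\beta+d)}. \tag{6}$$

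### 4.3. Study of the Cluster Statistic

The second test handles the second case of Lemma 1(ii). It selects a few cells at random, and rejects only if designated observations fall into them. The null probability of this event depends on the unknown marginals. We estimate its reciprocal, which is possible as long as no slab is used too often.

Let $k\ge\log^2n$ and $K$ be integers, and let $c_1$ be a small constant. Put
$$M=\lfloor c_1n/k\rfloor,\qquad m'=kK,\qquad n_1=\lfloor n/(3d)\rfloor,$$
and suppose that $1\le K\le M/(2dQ)$. Then $m'\le n_1$.

We use cells of side $1/M$. Let $P(b)$ and $P_0(b)$ be their probabilities under $\tilde f$ and $\tilde f_0$. Let $p_{ji}\in[1/(2M),Q/M]$ be the probability of the $i$th slab in coordinate $j$. The function $z(b)=P(b)/P_0(b)-1$ satisfies
$$\sum_bP_0(b)z(b)=0,\qquad0\le1+z\le2^dQ,\qquad|z|\ge Q^{-d}|u_M| .$$

From three disjoint parts of the sample, form:

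- i.i.d. cells $U_{s,r}$ with law $P_0$, for $s\le K$ and $r\le k$;
- the slab counts $N_{ji}$ of $n_1$ draws from $\tilde f_0$;
- draws $Y_1,\dots,Y_{m'}$ from $\tilde f$.

Define measures $\theta_1,\dots,\theta_K$ successively. In round $s$, let $\mathcal G_s$ be the set of cells that share no slab with any previously chosen *centre*, and toss a fair coin.

- On heads, if $U_{s,1}\in\mathcal G_s$, declare it a centre and let $\theta_s$ be the unit mass at it. Otherwise let $\theta_s=0$.
- On tails, let $\theta_s$ give mass $1/k$ to each of $U_{s,1},\dots,U_{s,k}$ that lies outside $\mathcal G_s$, counted with multiplicity.

Given the previous rounds, the expectation of $\theta_s$ is exactly $P_0/2$.

Put $\theta=K^{-1}\sum_s\theta_s$. Make it a probability measure by giving the missing mass to a symbol $\varnothing$, with $z(\varnothing)=0$. Draw $b_1,\dots,b_{m'}$ independently from $\theta$. Let $\kappa$ be the number of draws different from $\varnothing$, and $\kappa_{ji}$ the number in slab $(j,i)$. Define
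$$\mathcal E'=\prod_{t\colon b_t\ne\varnothing}\mathbf 1\{Y_t\in b_t\}\ \prod_{j=1}^d\bigg[\frac{(n_1+\kappa)!}{n_1!}\prod_{i=1}^M\frac{N_{ji}!}{(N_{ji}+\kappa_{ji})!}\bigg]. \tag{7}$$

**Proposition 2.** *If $dm'\log n\le\log(1/\alpha)$, then $\Delta'=\alpha\mathcal E'$ is a test of level $\alpha$, and*
$$\alpha^{-1}\mathbb E_f\Delta'\ge c\,k\sqrt K\,\big\|\min(|u_M|,1/k)\big\|_2-1 .$$

*Proof.* **Level.** We have $\mathcal E'\le n^{dm'}\le1/\alpha$. Given $(b_t)$, the brackets in (7) are independent. Summing against the multinomial probabilities shows that the $j$th bracket has expectation
$$\prod_ip_{ji}^{-\kappa_{ji}}\cdot\mathbb P\big(N'_{ji}\ge\kappa_{ji}\text{ for all }i\big),$$
where $(N'_{ji})_i$ is multinomial with $n_1+\kappa$ trials and probabilities $(p_{ji})_i$. Let $\omega\in[0,1]$ be the product of these $d$ probabilities. Then
$$\mathbb E\big[\mathcal E'\mid\theta,(b_t)\big]=\omega\prod_t(1+z(b_t)). \tag{8}$$
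Under $H_0$ this is at most one.

**Reduction to a first moment.** Put $Z=\sum_b\theta(b)z(b)$. Then $\mathbb EZ=0$ and $|Z|\le C$. By (8),
$$\mathbb E[\mathcal E'\mid\theta]=(1+Z)^{m'}\,\tilde{\mathbb E}\omega,$$
where under $\tilde{\mathbb E}$ the $b_t$ are i.i.d. with law $\theta(1+z)/(1+Z)$.

Let $\Omega$ be the event that every slab has $\theta$-mass at most $3/K$. A slab contains at most one centre. The number of cells $U_{s,r}$ in it is binomial with mean at most $m'Q/M\le k/2$. Chernoff's inequality gives
$$\mathbb P(\Omega^c)\le dMe^{-ck}=o(1/n).$$

On $\Omega\cap\{Z\ge0\}$, each $\kappa_{ji}$ is binomial under $\tilde{\mathbb E}$ with mean at most $C_1k$, where $C_1=3\cdot2^dQ$. Each $N'_{ji}$ has conditional mean at least $n_1/(2M)$, which is at least $4C_1k$ for small $c_1$. Comparing both counts with $2C_1k$, we get $\tilde{\mathbb E}\omega\ge1-2dMe^{-ck}\ge1/2$. Consequently
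$$\mathbb E\mathcal E'\ge\frac{m'}2\,\mathbb E[Z_+\mathbf 1_\Omega]\ge\frac{m'}4\,\mathbb E|Z|-o(1). \tag{9}$$

**Lower bound for $\mathbb E|Z|$.** The variables $\eta_s=\sum_b\theta_s(b)z(b)$ are martingale differences with sum $KZ$. Put
$$\bar z=\min(|z|,1/k),\qquad\varsigma^2=\sum_bP_0(b)\bar z(b)^2 .$$
Then $\varsigma\ge c\|\min(|u_M|,1/k)\|_2$. The proposition is trivial if $k\sqrt K\varsigma<1$, so assume the contrary. Let
$$V=\sum_s\mathbf 1\{\text{round }s\text{ produces a centre}\}\,\bar z(U_{s,1})^2\ \le\ \sum_s\eta_s^2 .$$
A fixed cell lies outside $\mathcal G_s$ with probability at most $KdQ/M\le1/2$. Hence $\mathbb EV\ge K\varsigma^2/4$. Dropping the indicators gives
$$\mathbb EV^2\le K^2\varsigma^4+K\varsigma^2/k^2\le2K^2\varsigma^4 .$$
By the Paley–Zygmund inequality, $\mathbb P(V>K\varsigma^2/8)\ge1/128$.

Burkholder's inequality [5, Theorem 3.1] states that martingale differences satisfy $x\,\mathbb P(\sum_s\eta_s^2>x^2)\le3\,\mathbb E|\sum_s\eta_s|$ for all $x>0$. Therefore $\mathbb E|Z|\ge c\varsigma/\sqrt K$. Substituting in (9) completes the proof. □

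### 4.4. Upper Bounds in Theorems 2 and 3

Put
$$A(h)=n\max\big(\sqrt{\bar\ell h^d},\ \bar\ell h^d\big),\qquad\bar m=\min(\ell/\log n,\ n).$$

**Lemma 2.** *Let $h=h_n\le n^{-c}$ satisfy $\bar\ell h^{-d}=o(n^2)$ and $\rho_n^2A(h)\to\infty$. Then $\mathcal R_n(\alpha_n,\rho_n)\to\infty$ under either of the following conditions:*

(i) $\rho_n/h^\beta\to\infty$;

(ii) $\rho_n^2\bar m/h^\beta\to\infty$ *and* $\rho_n(nh^\beta)^\beta\to\infty$.

*Proof.* Take $N=\lceil C_0/h\rceil$ and $\ell_0=\min(\ell,m)$. By Proposition 1 and (5), $\mathbb E_f\Delta_N/\alpha_n\to\infty$ uniformly over the alternatives with $\|u_N\|_2\ge\sigma/2$. Under (i), Lemma 1(i) shows that these are all the alternatives.

Assume (ii). Along a subsequence on which $\bar mh^\beta$ is bounded, (i) holds. So we may suppose that $\bar mh^\beta\to\infty$. Take $k=\lceil h^{-\beta}\rceil$ and $K=\lfloor c\bar m/k\rfloor$ with $c$ small. The conditions of Section 4.3 hold, with
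$$M\asymp nh^\beta,\qquad k^2K\asymp\bar m/h^\beta .$$
By Lemma 1(ii) and Proposition 2, $\mathbb E_f\Delta'/\alpha_n\to\infty$ uniformly over the remaining alternatives. The test $(\Delta_N+\Delta')/2$ proves the lemma. □

*Proof of the upper bound in Theorem 2.* Let $h$ solve
$$A(h)\min\big(h^{2\beta},\ h^\beta/\bar\ell\big)=1. \tag{10}$$
Then $h=\max(h_1,h_2)$, where
$$h_1=\min\big\{(n^2\bar\ell)^{-\frac1{4\beta+d}},\ (n\bar\ell)^{-\frac1{2\beta+d}}\big\},\qquad h_2=\min\big\{(\bar\ell/n^2)^{\frac1{2\beta+d}},\ n^{-\frac1{\beta+d}}\big\}$$
solve $h^{2\beta}A(h)=1$ and $h^\beta A(h)=\bar\ell$, respectively. Hence
$$1/A(h)=\min\big(h_1^{2\beta},\ h_2^\beta/\bar\ell\big)=r_n^2 .$$
Clearly $h\le n^{-1/(2\beta+d)}$. Also $A(h)\ge\bar\ell h^{-\beta}$, so either $n^2h^d/\bar\ell\ge h^{-2\beta}$ or $nh^d\ge h^{-\beta}$. In both cases $\bar\ell h^{-d}=o(n^2)$.

If $\bar\ell h^\beta\le1$, then $r_n=h^\beta$ and Lemma 2(i) applies. The condition $\ell\le n^{s_0}$ is equivalent to $\bar\ell h_1^\beta\le1$, which implies $h=h_1$. This proves (a).

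For (b), it remains to treat $\bar\ell h^\beta>1$. Then $h=h_2$ and $r_n^2=h^\beta/\bar\ell$. Since $\bar m\ge\bar\ell/\log n$, the first condition of Lemma 2(ii) holds. For the second it suffices to check that
$$r_n^2(nh^\beta)^{2\beta}=n^{2\beta}h^{\beta(2\beta+1)}/\bar\ell\ \ge1. \tag{11}$$
For $h=n^{-1/(\beta+d)}$ the worst case is $\bar\ell=n$, where (11) is equivalent to $\beta\ge d/(2d-2)$. For $h=(\bar\ell/n^2)^{1/(2\beta+d)}$ the expression in (11) is monotone in $\bar\ell$, so we check the endpoints. At $\bar\ell=1$ the inequality holds because $d\ge1$. At $\bar\ell=n$ it follows from the preceding case, since then $h\ge n^{-1/(\beta+d)}$. □

*Proof of the upper bound in Theorem 3.* Here $\bar\ell=\bar m=n$. Define $h$ by $h^\beta=n(r_n^*)^2$. As $\beta>1/2$, we have $n^{-1/(\beta+d)}\le h\le n^{-c}$. Thus $\bar\ell h^{-d}=o(n^2)$, and
$$A(h)\ge n^2h^d\ge(r_n^*)^{-2},\qquad r_n^*(nh^\beta)^\beta=n^{2\beta}(r_n^*)^{2\beta+1}\ge1 .$$
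Lemma 2(ii) applies. □

To justify Remark 2, suppose that the marginals are known. Replace the product of brackets in (7) by $\prod_{t\colon b_t\ne\varnothing}P_0(b_t)^{-1}$. Then $\omega=1$ and $\mathcal E'\le(2M)^{dm'}$, and the restriction $M\le c_1n/k$ is not needed. Taking $M=\lceil n^{1+1/\beta}\rceil$ and $h=n^{-1/(\beta+d)}$ in the proof of Lemma 2 gives the first term of $r_n^*$.

### 4.5. Construction of the Family of Alternatives

Call $h$ *admissible* if $1/(4h)$ is an integer. Divide $I^d$ into cells of admissible side $h$. Fix a nonzero $C^\infty$ function $\chi$ with $0\le\chi\le1$, supported in a cube of small side $\tau_0$ at the centre of $[0,1]^d$. Let $\chi_b$ be its copy on the cell $b$, with the same height.

For an integer $2\le B\le(2h)^{-d}$, form as many disjoint *blocks* of $B$ cells as possible. In each block choose a cell $b^*$ uniformly and independently. Put
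$$H=a\sum_{\rm blocks}\Big(\frac1B\sum_{b\in{\rm block}}\chi_b-\chi_{b^*}\Big),\qquad f=g+H .$$
Then $\int H=0$, $-a\le H\le a/B$ and $\|H\|_2^2\asymp a^2/B$. The derivatives of $H$ of order $j\le\lfloor\beta\rfloor+1$ are bounded by $Cah^{-j}$. Hence $f\in\Sigma(\beta,L,Q)$ if $a\le c_0h^\beta$ for a small $c_0\le 1/2$, which we assume from now on.

For fixed $x_j$, the support of $H$ in the other variables has measure at most $\tau_0^{d-1}$. By the Cauchy–Schwarz inequality, $\|f_j-g_1\|_2^2\le\tau_0^{d-1}\|H\|_2^2$. For small $\tau_0$ this gives $\|f_0-g\|_2\le\|H\|_2/2$, and so
$$\|f-f_0\|_2\ge ca/\sqrt B. \tag{12}$$

The likelihood ratio of the mixture with respect to $g$ is $\mathcal L=\mathbb E_H\prod_i(1+H(X_i))$. For a test of level $\alpha_n$, Hölder's inequality gives $\mathbb E_g\mathcal L\Delta\le(\mathbb E_g\mathcal L^p)^{1/p}\alpha_n^{1-1/p}$. Thus
$$\log\mathcal R_n\big(\alpha_n,ca/\sqrt B\big)\le\frac{\ell+\log\mathbb E_g\mathcal L^p}p. \tag{13}$$
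For an integer $p\ge1$, let $H_1,\dots,H_p$ be independent copies of $H$, and put $W=\prod_r(1+H_r)-1$. Then
$$\mathbb E_g\mathcal L^p=\mathbb E\Big(1+\int W\Big)^n\le\mathbb E\exp\Big(n\int W\Big). \tag{14}$$

**Lemma 3.** *There are $c,C>0$ with the following properties.*

(i) *Let $B=2$, $ap\le1$ and $nh^da^2p\le c$. For any fixed function $G$ with $|G-1|\le\delta\le1$,*
$$\log\mathbb E\exp\Big(n\int GW\Big)\le Cn^2h^d\big(a^4p(p-1)+a^2\delta^2p\big).$$

(ii) *If $ap\le B$ and $nh^da\le c$, then*
$$\log\mathbb E\exp\Big(n\int W\Big)\le Cn^2h^da^2 .$$

*Proof.* Say that a variable $Y$ has *scale* $v$ if $\mathbb P(|Y|>vx)\le Ce^{-x}$ for all $x>0$. If $Y$ has scale $v\le c$, then $\log\mathbb Ee^{2(Y-\mathbb EY)}\le Cv^2$.

Put $\mu=nh^d$ and $\nu=p/B$. For a cell $b$ in a block, let $T_b$ be the number of copies that choose $b$. It is binomial with mean $\nu$. At a point of $b$ where $a\chi_b=y$, we have
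$$s:=\sum_rH_r=y(\nu-T_b)\le1,\qquad W=s+F_y(T_b),$$
where
$$F_y(t)=(1+y/B)^{p-t}(1+y/B-y)^t-1-y(\nu-t).$$
The function $F_y$ is convex, and $\mathbb EF_y(T_b)=0$ because $\mathbb EW=\mathbb Es=0$. Since $0\le x-\log(1+x)\le x^2$ for $x\ge-1/2$, we can write $1+W=e^{s-\eta}$ with $0\le\eta\le y^2(T_b+\nu)$. It follows that
$$-y^2(T_b+\nu)e^{s}\ \le\ F_y(T_b)\ \le\ e^s-1-s\ \le\ \min(s^2,|s|). \tag{15}$$

(i) By (15), $|F_y(T_b)|\le Ca^2\{p+(T_b-\nu)^2\}$. The contribution of one block to $n\int G(W-s)$ is centred, and it vanishes if $p=1$. By Hoeffding's inequality it has scale $C\mu a^2p$.

Since $s$ integrates to zero over a block, the contribution of the block to $n\int Gs$ is $T_b-\nu$ times a nonrandom number of modulus at most $2\mu a\delta$. It is therefore sub-Gaussian with variance parameter $C\mu^2a^2\delta^2p$. Combine the two contributions by the Cauchy–Schwarz inequality, and multiply over the at most $h^{-d}$ independent blocks.

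(ii) Let $F(t)=n\int_bF_{a\chi_b(x)}(t)\,dx$. This convex function does not depend on $b$, and $n\int W=\sum_bF(T_b)$. Since $a\nu\le1$ and $xe^{-x}\le1$, (15) gives
$$-C\mu a\le F(t)\le\mu\min\{a^2(t-\nu)^2,\ a|t-\nu|\},\qquad t=0,\dots,p .$$
By Bernstein's inequality, $|T_b-\nu|\le C\max(\sqrt{\nu x},x)$ with probability at least $1-2e^{-x}$. Hence $F(T_b)-\min F$ has scale $C\mu a$.

By convexity, $F-\min F=F^++F^-$, where $F^\pm\ge0$, $F^+$ is nondecreasing and $F^-$ is nonincreasing. Both $F^\pm(T_b)$ have scale $C\mu a$. Multinomial counts are negatively associated [14]. In particular, for nonnegative functions of the separate counts that are monotone in the same direction, the expectation of the product is at most the product of the expectations. For either sign, therefore,
$$\log\mathbb E\exp\Big(2\sum_b\big[F^\pm(T_b)-\mathbb EF^\pm(T_b)\big]\Big)\le Ch^{-d}\mu^2a^2 .$$
Since $\mathbb EF(T_b)=0$, the Cauchy–Schwarz inequality finishes the proof. □

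### 4.6. Lower Bounds in Theorems 2 and 3

*Proof of the lower bound in Theorem 2.* Round the solution of (10) down to an admissible $h$. Fix $\Lambda>1$. With a small constant $c_2$, take
$$p=\lceil\Lambda\bar\ell\rceil,\qquad a=c_2h^\beta/\Lambda,\qquad B=\max(2,\lceil ap\rceil).$$

If $\bar\ell h^\beta\le1$, then $ap\le1$, $B=2$ and $h^{2\beta}A(h)\le1$. Thus $n\bar\ell h^{2\beta+d}\le1$ and $n^2\bar\ell h^{4\beta+d}\le1$. Lemma 3(i) with $G=1$ and (14) give $\log\mathbb E_g\mathcal L^p\le C\bar\ell$.

If $\bar\ell h^\beta>1$, then $h^\beta A(h)\le\bar\ell$. Thus $nh^{\beta+d}\le1$ and $n^2h^{2\beta+d}\le\bar\ell$. In particular $ap\le2c_2h^{-d}$, so the value of $B$ is allowed. Lemma 3(ii) again gives $\log\mathbb E_g\mathcal L^p\le C\bar\ell$.

In both cases the separation (12) is at least $cr_n/\Lambda$. If $\ell\le n$, then (13) gives
$$\log\mathcal R_n(\alpha_n,cr_n/\Lambda)\le C/\Lambda .$$
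If $\ell>n$, the same bound follows from $\mathcal L\le(1+a/B)^n\le e^{n/p}\le e^{1/\Lambda}$. As $\Lambda$ is arbitrary, the result follows. □

*Proof of the lower bound in Theorem 3.* For $\bar\ell=n$, the rate $r_n$ equals the first term of $r_n^*$. This term is therefore covered by Theorem 2 and the monotonicity of $\mathcal R_n$ in $\alpha$.

For the second term, we dominate the mixture of alternatives pointwise by a mixture of product densities. Take $B=2$, with both cells of each block in the same slab of the first coordinate. For the $i$th such slab, let $\zeta_i(x_1)\in[0,1]$ be a rescaled copy of a fixed smooth function, supported in the slab and equal to one on the supports of its bumps. Put
$$S_i=\sum_{t=1}^n\zeta_i\big(X_t^{(1)}\big),\qquad\bar S=n\int\zeta_i\le nh .$$
We use $1+x\le e^x$, then $\cosh x\cosh y\le\cosh(|x|+|y|)$, and then the convexity of $\log\cosh$. This gives
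$$\mathcal L\le\prod_i\cosh(aS_i)\le\prod_ie^{a^2\bar S^2}\cosh\big(2a(S_i-\bar S)\big)\le e^{a^2n^2h}\,\mathbb E_\xi\exp\Big(2a\sum_i\xi_i(S_i-\bar S)\Big),$$
where the $\xi_i$ are independent fair signs.

Put
$$v_\xi(x)=2a\sum_i\xi_i\zeta_i(x_1),\qquad g_\xi=ge^{v_\xi}\Big/\int ge^{v_\xi}.$$
Then $g_\xi$ is a product density. The derivatives of $g_\xi-g$ of order $j\le\lfloor\beta\rfloor+1$ are bounded by $Cah^{-j}$, so $g_\xi\in\Sigma_0(\beta)$ when $a/h^\beta$ is small. By Hoeffding's lemma, $\log\int ge^{v_\xi}\le\int gv_\xi+2a^2$. Consequently, almost surely under $g$,
$$\mathcal L\le e^{a^2(n^2h+2n)}\ \mathbb E_\xi\prod_{t=1}^n\frac{g_\xi}g(X_t).$$
For every $\alpha$ and every test of level $\alpha$, it follows that $\mathbb E_g\mathcal L\Delta\le\alpha e^{a^2(n^2h+2n)}$.

Take $h\asymp n^{-2/(2\beta+1)}$ and $a=\eta h^\beta$ with $\eta$ small. Since $\beta>1/2$, we have $nh\ge1$. Together with (12), this gives
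$$\sup_\alpha\mathcal R_n\big(\alpha,\ c\eta\,n^{-2\beta/(2\beta+1)}\big)\le e^{C\eta^2}.$$
Let $\eta\to0$. □

### 4.7. Proof of Theorem 1

Since $\ell\le\tau\log n$, we have $r_n=\psi_n$ for large $n$. The first assertion follows from Theorem 2. To prove (1), put
$$x=(\rho/\psi_n)^{2+d/(2\beta)}=n\sqrt\ell\,\rho^{2+d/(2\beta)}\in[1,\ell].$$

Take $h=c\rho^{1/\beta}$ with $c$ small, $N=\lceil C_0/h\rceil$ and $\ell_0=\ell$. By Lemma 1(i) and (5), $\lambda\ge cx$ for all alternatives. The ratio in (6) is polynomially small. Proposition 1 and $\mathcal R_n\ge1$ give $\mathcal R_n\ge3^{\lfloor cx\rfloor}$, which is the left inequality.

For the right inequality, take $B=2$, $a=c_0h^\beta$, and an admissible $h\asymp\rho^{1/\beta}$ for which the separation (12) is at least $\rho$. Let $p=\lceil\ell/x\rceil$. Then
$$n^2h^da^4\asymp x^2/\ell,\qquad ap\to0,\qquad nh^da^2p\le C\sqrt{\ell h^d}\to0 .$$
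By (13), (14) and Lemma 3(i), $\log\mathcal R_n\le\ell/p+C(p-1)x^2/\ell\le Cx$. □

### 4.8. Proof of Theorem 4

#### 4.8.1. Upper bound

Consider the $J\asymp\log n$ powers of two $N$ with $N^d\le n^2/\log^2n$. For each of them we run a test of level $\alpha_n/J$, and we take the maximum of these tests. Put $\ell_0=\ell+\log J$.

Let $f\in\Phi_\beta(C^*\psi_n^*(\beta))$ and $h=\tilde n^{-2/(4\beta+d)}$. One of the grids has $N\in[C_0/h,2C_0/h]$, and for it $n^c\le D\le n^{2-c}$. For large $C^*$, Lemma 1(i) gives $\|u_N\|_2\ge\sigma/2$. Hence
$$n\sqrt{\ell_0/D}\,\|u_N\|_2^2\ge c\,(C^*)^2\,\ell_*. \tag{16}$$

*Case $\ell\ge200\log J$.* Use the tests $\Delta_N$. By (16), $\lambda\ge50\log J$ for large $C^*$. By Proposition 1 and (6), the ratio of the power to $\alpha_n$ is at least $J^{-1}3^{2\log J-1}$, which tends to infinity.

*Case $\ell<200\log J$.* Now $\ell_0\asymp\ell_*$. In the notation of Section 4.2, use the statistic
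$$T_N=\sum_{i\ne i'}\varepsilon_i\varepsilon_{i'}\mathbf 1\{b_i=b_{i'}\}.$$
The Hanson–Wright inequality [19] states that a quadratic form in independent fair signs, with a matrix $\Gamma$ of zero diagonal, exceeds $C(\sqrt x\,\|\Gamma\|_F+x\|\Gamma\|_{\rm op})$ with probability at most $e^{-x}$ for $x\ge1$. Conditioning on $(b_i)$ shows that rejecting when
$$T_N>C\Big(\sqrt{\ell_0\textstyle\sum_bn_b(n_b-1)}+\ell_0\max_bn_b\Big)$$
has level $\alpha_n/J$.

Under $f$ we have $\mathbb E\sum_bn_b(n_b-1)\le Cn^2/D$. Also $\max_bn_b\le C(n/D+\log n)$ with probability tending to one. The threshold is therefore at most $Cn\sqrt{\ell_0/D}$ with probability at least $3/4$. On the other hand, (16) gives
$$\mathbb ET_N=m(m-1)\sum_b\delta_b^2\ge c\,(C^*)^2\,n\sqrt{\ell_0/D},$$
while
$$\operatorname{Var}T_N\le2m^2\sum_bq_b^2+4m^3\sum_bq_b\delta_b^2\le\frac{Cn^2}D+\frac{Cn}D\,\mathbb ET_N .$$
By Chebyshev's inequality the power is at least $1/2$ for large $C^*$. Since $\alpha_n\to0$, the ratio again tends to infinity.

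#### 4.8.2. Joint moments of the likelihood ratios

Now let $J=\lfloor\sqrt{\log n}\rfloor$, and let $\beta^*=\beta_1>\dots>\beta_J=\beta_*$ be equally spaced. Round $\tilde n^{-2/(4\beta_j+d)}$ down to an admissible $h_j$. Use the family of Section 4.5 with $B=2$ and $a_j=\eta h_j^{\beta_j}$, where $\eta$ is a small constant, and call its likelihood ratio $\mathcal L_j$.

By (12), the $j$th family lies in $\Phi_{\beta_j}(C_*\psi_n^*(\beta_j))$ with $C_*=c\eta$. Moreover,
$$n^2h_j^da_j^4\le v^2:=\frac{\eta^4\ell_*^2}{\ell+\ell_*},\qquad\frac{a_{j-1}}{a_j}\le Ce^{-c\sqrt{\log n}} .$$
We claim that, for all integers $0\le p_j\le\log^2n$,
$$\mathbb E_g\prod_j\mathcal L_j^{p_j}\le2\exp\Big(C_2v^2\sum_jp_j(p_j-1)\Big), \tag{17}$$
where $C_2$ does not depend on $\eta$.

Let $W_j$ be built from $p_j$ copies of the $j$th perturbation, independently over $j$. Put $G_j=\prod_{i<j}(1+W_i)$. As in (14), the left side of (17) is at most $\mathbb E\exp(n\sum_j\int G_jW_j)$. We have
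$$|G_j-1|\le2\sum_{i<j}p_ia_i\le a_j/\log^3n .$$
Also $a_jp_j\to0$ and $nh_j^da_j^2p_j\le h_j^{d/2}v\log^2n\to0$. Apply Lemma 3(i) conditionally for $j=J,J-1,\dots,1$. The terms containing $\delta$ sum to at most $Cv^2J/\log^4n=o(1)$. This proves (17).

#### 4.8.3. Lower bound

It suffices to show that $J^{-1}\sum_j\mathbb E_g\mathcal L_j\Delta\le(1+o(1))\alpha_n$, uniformly over tests of level $\alpha_n$.

We first remove large values of the likelihood ratios. Put
$$T=\sqrt J,\qquad p=1+\lceil10(\ell+\ell_*)/\ell_*\rceil .$$
Then $\log T\ge\ell_*/5$, and $C_2v^2p\le12C_2\eta^4\ell_*\le\ell_*/10$ for small $\eta$. By (17),
$$\mathbb E_g\mathcal L_j\mathbf 1\{\mathcal L_j>T\}\le2e^{(p-1)(C_2v^2p-\log T)}\le2e^{-\ell-\ell_*}=o(\alpha_n). \tag{18}$$

Next we bound the upper tail of $V=J^{-1}\sum_j\min(\mathcal L_j,T)$, adapting the random-subset argument of Impagliazzo and Kabanets [11]. Fix $\epsilon\in(0,1/2)$ and put
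$$\pi=\frac\epsilon T,\qquad q=\Big\lceil\frac{\ell+\ell_*}{\epsilon\pi J}\Big\rceil,\qquad\Xi=\prod_j(1-\pi+\pi\mathcal L_j)^q .$$
Then $q\le\log^2n$ and $v^2(q-1)\le\ell_*^2/(\epsilon^2\sqrt J)\to0$.

The variable $\Xi$ is the average of $\prod_j\mathcal L_j^{p_j}$ over independent binomial exponents $p_j$ with parameters $(q,\pi)$. By (17) and $p_j(p_j-1)\le(q-1)p_j$,
$$\mathbb E_g\Xi\le2\exp\big\{Jq\pi\big(e^{C_2v^2(q-1)}-1\big)\big\}\le2e^{\epsilon Jq\pi}.$$
For $x\ge0$ we have
$$\log(1-\pi+\pi x)\ge\pi\{(1-\epsilon)\min(x,T)-1-\epsilon\}.$$
Hence $\Xi\ge e^{2\epsilon Jq\pi}$ on the event $\{(1-\epsilon)V>1+3\epsilon\}$. By Markov's inequality, this event has probability at most $2e^{-\ell-\ell_*}=o(\alpha_n/T)$ under $g$.

Since $V\le T$, this bound and (18) give
$$\frac1J\sum_j\mathbb E_g\mathcal L_j\Delta\le\frac{1+3\epsilon}{1-\epsilon}\,\alpha_n+o(\alpha_n).$$
Letting $\epsilon\to0$ completes the proof. □
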